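# An Implicit Prior Theorem for Improper Posteriors

Claude

*Autonomous unpublished manuscript*

**Summary.** A Markov chain Monte Carlo (MCMC) sampler can be run on an improper posterior, and some of its subchains may then converge, to limits that depend on the sampler. This paper explains those limits for a class of bounded log-concave posteriors that includes logistic and probit regression with a flat prior and separated data. We consider reversible samplers that satisfy three conditions on a single transition and one identity for their effective covariance. For these we prove an *implicit prior theorem*: from every starting point, the state after $n$ steps is asymptotically, in total variation, a draw from the *proper* posterior under an explicit prior determined by the sampler and by $n$. In binary regression with a design of full rank, that prior is Gaussian for random walk Metropolis with normal proposals and is Zellner's $g$-prior with $g=2n$ for the Albert–Chib sampler. For the Pólya–Gamma sampler it amounts to moving each response a distance $1/(2n)$ toward $1/2$. Within its class the theorem *(a)* decides which subchains converge, *(b)* gives their limits, and *(c)* gives the exact $\liminf$ and $\limsup$ for the others. The chain need not be recurrent and the subchains need not be Markov.

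## 1. Background

A sampler will run on an improper posterior, and its output may give no warning (Hobert and Casella [1996]). The chain $Z(n)$ then has no limiting distribution, although a subchain may have one. Gelfand and Sahu [1999], Liu and Wu [1999], Meng and van Dyk [1999] and Hobert [2001] found situations in which that limit is a desired target. Lavine [2003] sought general conditions for convergence, a formula for the limit, and bounds for use when there is no limit.

Lavine's Example 2 exhibits two kernels with the same improper invariant measure whose subchains have different limits. He matches each kernel with its own sequence of proper truncations of that measure. This suggests a question: does a sampler carry its own sequence of proper priors, and how can one find it? We answer the question for a class of posteriors containing the following one.

**Example 1** Let $a_i\in\mathbb R^d$ be the covariate vector of the $i$-th binary response, multiplied by $-1$ if the response is 0, and let $W$ be the matrix with rows $a_i$. Under a flat prior the coefficient vector $z$ has posterior density $\prod_i F(a_i\cdot z)$, where $F$ is the logistic or normal distribution function. This is improper exactly when some $v\neq0$ has $a_i\cdot v\ge0$ for all $i$, that is, when the data are separated (Albert and Anderson [1984]) or the design is singular. Three standard samplers are random walk Metropolis, the probit sampler of Albert and Chib [1993], and the logistic Pólya–Gamma sampler of Polson, Scott and Windle [2013].

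**Example 2** Two treatments yield $N_1=99$ and $N_2=1$ successes and no failures. Let $z_1,z_2$ be their log odds. The indicator of $\{z_1>z_2\}$ is a subchain, and we shall see that it converges. Its limiting mean is $.5$ under Metropolis with a spherical normal proposal and $.01$ under the Pólya–Gamma sampler. The two chains have the same invariant measure.

Throughout, $\mu(dz)=e^{-V(z)}dz$ on $\mathbb R^d$, where $V$ is finite, convex and nonnegative. Let
$$\mathcal C=\{v: V(z+v)\le V(z)\text{ for all }z\}$$
be its recession cone. We call $\mu$ *conical* if $\mathcal C\ne\{0\}$ and, for some $c_0>0$,
$$V(z)\ge c_0\operatorname{dist}(z,\mathcal C)-1/c_0 .\tag{1}$$
The function $V$ is bounded on each set $G_T=\{z:\operatorname{dist}(z,\mathcal C)\le T\}$, so a conical measure is improper.

By Hoffman [1952], the distance from $z$ to a polyhedral cone $\{v:a_i\cdot v\ge 0\text{ for all }i\}$ is at most a constant times $\max_i(a_i\cdot z)^-$. This gives (1) whenever $V$ is a finite sum of nonnegative convex functions of single linear forms. So the improper posteriors of Example 1 are conical. So are the improper flat-prior posteriors of all generalized linear models whose log likelihood terms are finite, bounded above and concave in the linear predictor.

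Let $\mathcal Y$ be the span of $\mathcal C$, with dimension $k$, and let $\mathcal X=\mathcal Y^\perp$. Write $z=(x,y)$ and $Z(n)=(X(n),Y(n))$. Let $\mathcal C^\circ$ be the interior of $\mathcal C$ in $\mathcal Y$ and put $V_\infty(x)=\inf_yV(x,y)$. By (1), $e^{-V_\infty}$ can be normalized to a probability density $\pi_X$. If $r_j\to\infty$ and $y_j\to y$, then
$$V(x,r_jy_j)\to V_\infty(x)\ \text{ for }y\in\mathcal C^\circ,\qquad V(x,r_jy_j)\to\infty\ \text{ for }y\notin\mathcal C.\tag{2}$$
The first limit holds because, for each $y'$, eventually $r_jy_j-y'\in\mathcal C$. The second follows from (1). In Example 1, $\pi_X$ is the posterior from the observations that are not perfectly predicted, the limiting conditional model of Geyer [2009].

Existing results do not identify the distribution of $Z(n)$ in Example 1. The 1999 and 2001 papers cited above use a Markov subchain, a group structure, or proper approximations sharing the target marginal. Lavine's theorem uses returns to a fixed set and gives bounds. Athreya and Roy [2014] estimate integrals of $\mu$-integrable functions from recurrent chains, whereas our chains are often transient. Mixing bounds for the samplers of Example 1, such as those of Lee and Zhang [2024] and Ascolani and Zanella [2025], concern proper posteriors.

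Two other subjects have close analogues. Gradient descent on separable data selects a direction and follows a regularization path (Soudry et al. [2018], Ji et al. [2020]). The heat kernel of a manifold with nonnegative Ricci curvature is governed at large times by its cones at infinity (Li [1986], Xu [2014]).

## 2. An Implicit Prior Theorem

Let $K$ be a transition kernel that is reversible with respect to a conical $\mu$. For probability measures, $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. Fix $\kappa\in[1,2]$ and put $s(r)=r^{1-\kappa/2}$. This will be the size of a step taken at distance $r$ inside the cone. Say that $z$ and $z'$ are *$\delta$-close* if $\|K(z,\cdot)-K(z',\cdot)\|\le1-\delta$.

**Condition I (overlap).** *(a)* For some $\delta>0$, any two points within distance $\delta$ are $\delta$-close. *(b)* For each $T$ there is $\delta>0$ with the following property. If $|x|\le T$, $r\ge1$, the ball in $\mathcal Y$ of radius $r$ about $y$ lies in $\mathcal C$, and $|y-y'|\le\delta s(r)$, then $(x,y)$ and $(x,y')$ are $\delta$-close.

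When $\kappa=2$, part *(b)* follows from part *(a)*.

**Condition II (moments).** For some $c$ and all $z$,
$$\int|z'-z|^4K(z,dz')\le c\,s(1+|z|)^4\,(1+V(z))^2 .$$

**Condition III (one-step limit).** For $x\in\mathcal X$ and $y\in\mathcal C^\circ$ there is a probability measure $K_y(x;dx',d\xi)$ with the following property. If $r_j\to\infty$, $y_j\to y$ and $(x',y')\sim K((x,r_jy_j),\cdot)$, then the distribution of $\big(x',(y'-r_jy_j)/s(r_j)\big)$ converges to $K_y(x;\cdot)$ in total variation.

Put $Q_y=\pi_X(dx)K_y(x;dx',d\xi)$. A diagonal argument shows that $K_y(x;\cdot)$, and hence $Q_y$, is continuous in $y$ in total variation. In the manner of Kipnis and Varadhan [1986], define the *effective covariance*, a symmetric operator $A(y)$ on $\mathcal Y$, by
$$\ell\cdot A(y)\ell=\inf_{\psi\in C_c^\infty(\mathcal X)}\int\big(\ell\cdot\xi+\psi(x')-\psi(x)\big)^2\,dQ_y .\tag{3}$$
It is finite by Condition II and Fatou's lemma.

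**Theorem 1 (Implicit Prior Theorem)** *Let $\mu$ be conical and let $K$ be $\mu$-reversible and satisfy Conditions I–III. Suppose that $R$ is the $\kappa$-th power of a norm on $\mathcal Y$ and that*
$$A(y)\nabla R(y)=\frac2\kappa\,y\qquad\text{for almost every }y\in\mathcal C.\tag{4}$$
*Let $\pi_n$ be the probability measure proportional to $e^{-R(y)/n}\mu(dz)$. Then, for every $z$,*
$$\|K^n(z,\cdot)-\pi_n\|\to0 .$$
*If $\kappa=2$ and $K_y$ does not depend on $y$, then $A$ is positive definite and (4) holds automatically, with $R(y)=\frac12\,y\cdot A^{-1}y$.*

Let $g$ be the probability density on $\mathcal Y$ proportional to $e^{-R}1_{\mathcal C}$.

**Corollary 1** *Under the hypotheses of Theorem 1, the following hold from every starting point.*

*(a) $(X(n),n^{-1/\kappa}Y(n))$ converges in total variation to $\pi_X\otimes g$.*

*(b) For every bounded measurable $f$, the sequences $\mathbf Ef(Z(n))$ and $\pi_n(f)$ have the same $\liminf$ and the same $\limsup$. Any subchain converges in distribution if and only if its distribution under $\pi_n$ converges, and the limits agree.*

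*(c) For every bounded measurable $f$,*
$$\frac1{\log N}\sum_{n=1}^N\frac{f(Z(n))-\pi_n(f)}{n}\to0\quad\text{in probability.}$$

**Theorem 2** *In each case below, from every starting point, the total variation distance between the distribution of $Z(n)$ and the posterior under the stated prior tends to 0.*

*(a) Let $\mu$ be conical with $\nabla V$ Lipschitz. For random walk Metropolis with a symmetric increment density having a finite fourth moment, the prior is $\mathrm N(0,nA)$ in $y$ and flat in $x$, with $A$ given by (3). For $\mathrm N(0,\Sigma)$ increments it may be taken to be $\mathrm N(0,n\tau\Sigma)$, where $\tau>0$ is the limiting acceptance probability.*

*(b) For probit regression with separated data and $W$ of full column rank, the prior of the Albert–Chib sampler is $\mathrm N\big(0,\,2n(W^{\top}W)^{-1}\big)$.*

*(c) For logistic regression with separated data and $W$ of full column rank, the prior of the Pólya–Gamma sampler is proportional to $\exp\{-\sum_i|a_i\cdot z|/(2n)\}$. Equivalently, one may keep the flat prior and replace the responses 0 and 1 by $1/(2n)$ and $1-1/(2n)$.*

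Theorem 2 is proved in Section 3. The proof of Theorem 1 follows the plan of the relative entropy method of Yau [1991]: we compare the chain with a slowly changing family of trial densities, here using a bounded discrepancy. Steps 2 and 3 adapt arguments of Nash [1958] and Coulhon and Saloff-Coste [1993]. Step 4 uses two-scale convergence (Allaire [1992]).

**Proof of Theorem 1.** Constants $c$ may change from line to line, and $\|\cdot\|_p$ is the norm of $L^p(\mu)$. Put $m(dz,dz')=\mu(dz)K(z,dz')$ and $\Delta f=f(z')-f(z)$. Since $m$ is symmetric, $K$ acts on $\mu$-densities as it does on functions.

*Step 1. Rescaling and trial densities.* Put $r_n=n^{1/\kappa}$ and $\alpha=k/\kappa$, so that $s(r_n)=r_n/\sqrt n$. At stage $n$ we describe a transition by $(x,w,x',\xi)$, where
$$z=(x,r_nw),\qquad z'=(x',r_nw'),\qquad w'=w+\xi/\sqrt n .$$
Under $\pi_n$, the density of $(x,w)$ is proportional to $e^{-V(x,r_nw)-R(w)}\le e^{-V_\infty(x)-R(w)}$. By (2) and dominated convergence, it converges in $L^1$ to $\pi_X\otimes g$, and $\int e^{-R(y)/n}d\mu$ has exact order $n^\alpha$. The density is bounded below on compact subsets of $\mathcal X\times\mathcal C$, uniformly in $n$.

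Let $Q_n$ be the distribution of $(x,w,x',\xi)$ under $\pi_n(dz)K(z,dz')$, and let $Q=g(w)dw\,Q_w$. Conditions II and III, with $(1+V)^2e^{-V}\le ce^{-V_\infty(x)/2}$, give
$$\|Q_n-Q\|\to0,\qquad \sup_nQ_n\big[(1+|w|)^4(1+|\xi|)^4\big]<\infty.\tag{5}$$

Fix $\chi\in C_c^\infty(\mathcal X\times\mathcal C^\circ)$, to be chosen later. Let $g_n$ be the probability density with respect to $\mu$ proportional to
$$\exp\{-R(w)+\chi(x,w)/\sqrt n\}.$$
Its ratio to $d\pi_n/d\mu$ tends uniformly to 1. When $|\xi|\le\sqrt n$ we have $\sqrt n\,|\Delta\log g_n|\le c(1+|w|)(1+|\xi|)$. The set $E_n=\{|\Delta\log g_n|\le1\}$ is symmetric in $(z,z')$, so (5) gives
$$\iint_{E_n^c}\big(g_n(z)+g_n(z')\big)\,dm=O(n^{-2}).\tag{6}$$
Put $h_n=\sqrt n\,(g_n(z')/g_n(z)-1)1_{E_n}$ and $\partial\chi=\chi(x',w)-\chi(x,w)$. Then
$$|h_n|\le c(1+|w|)(1+|\xi|),\qquad h_n\to h:=-\xi\cdot\nabla R(w)+\partial\chi\quad Q\text{-a.e.}\tag{7}$$

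By (5)–(7), for every bounded Lipschitz function $\phi(w)$,
$$\|K(\phi g_n)-\phi g_n\|_1\le\iint|\Delta(\phi g_n)|\,dm\to0 .$$
By truncation, the left side also tends to 0 for $\phi=R-\alpha$. Taking $\phi=1$ shows that $(x',w)$ has distribution $\pi_X\otimes g$ under $Q$. By continuity, both $\mathcal X$-marginals of every $Q_w$ equal $\pi_X$.

Passing from $n$ to $n+1$ at fixed $z$ adds $R(w)/(n+1)+O(n^{-3/2})$ to the exponent defining $g_n$. Since $\int Rg\,dw=\alpha$, dominated convergence gives
$$\big\|n(g_{n+1}-g_n)-(R(w)-\alpha)g_n\big\|_1\to0,\tag{8}$$
and likewise for $n(g_n-g_{n-1})$. Define the residual $e_n=g_{n+1}-Kg_n$. Because $e_n-e_{n-1}=(g_{n+1}-g_n)-K(g_n-g_{n-1})$, we conclude that
$$\|e_n\|_1\to0,\qquad n\|e_n-e_{n-1}\|_1\to0.\tag{9}$$

*Step 2. Consequences of overlap.* Say that $\gamma$ *controls* $f$ if $\gamma(z)=\int(f'(z')-f(z))^2K(z,dz')$ for some function $f'$. If $z_0$ and $z_1$ are $\delta$-close, integration against the common part of their transition measures gives $(f(z_0)-f(z_1))^2\le2(\gamma(z_0)+\gamma(z_1))/\delta$. Hence, when successive points of $z_0,\dots,z_J$ are $\delta$-close,
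$$(f(z_0)-f(z_J))^2\le\frac{4J}\delta\sum_{j=0}^J\gamma(z_j).\tag{10}$$

**Lemma 1** *If $\gamma$ controls $f\in L^1(\mu)\cap L^2(\mu)$ and $r\ge1$, then $\|f\|_2^2\le cr^\kappa\|\gamma\|_1+cr^{-k}\|f\|_1^2$.*

*Proof.* Choose $t_0$ with $2^de^{-c_0t_0/2}\le1/4$. Let $\Pi$ be the nearest point projection on $\mathcal C$ and put $\nu(z)=(z-\Pi z)/|z-\Pi z|$. For $T\ge2t_0$ and $0\le t\le t_0$, define $S_tz=z-t\nu(z)$ on $G_T^c$.

The inverse of $S_t$ is $z\mapsto z+t\nu(z)$. It is 2-Lipschitz, because $I-\Pi$ is 1-Lipschitz and $u\mapsto u/|u|$ is $t_0^{-1}$-Lipschitz on $\{|u|\ge t_0\}$. For $T$ large, convexity, (1) and $V(\Pi z)\le V(0)$ give $V(S_tz)\le V(z)-c_0t/2$. Therefore
$$\int_{G_T^c}\phi(S_tz)\,\mu(dz)\le2^de^{-c_0t/2}\|\phi\|_1\qquad(\phi\ge0).$$
Applying (10) along the segment from $z$ to $S_{t_0}z$ yields
$$\int_{G_T^c}f^2d\mu\le c\|\gamma\|_1+\tfrac12\|f\|_2^2 .$$

Next let $\zeta=(u,rv)$, with $u$ uniform on the unit ball of $\mathcal X$ and $v$ independently uniform on a fixed closed ball in $\mathcal C^\circ$. Join $z\in G_T$ to $z+(u,0)$, and then to $z+\zeta$ through the points $z+(u,tv)$, $0\le t\le r$. For large $t$, the $\mathcal Y$-coordinate of such a point is the centre of a ball in $\mathcal C$ with radius of order $t$. Condition I thus permits increments of $t$ of order $s(1+t)$, and $J=O(r^{\kappa/2})$ steps suffice.

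All these points are translates of $z$ by vectors not depending on $z$. They lie in $G_{T+1}$, where $e^{-V}$ is bounded below. So (10) gives
$$\int_{G_T}(f(z)-f(z+\zeta))^2dz\le cr^\kappa\|\gamma\|_1 .$$
The density of $\zeta$ is at most $cr^{-k}$, so Young's inequality gives $\int_{G_T}(\mathbf E|f(z+\zeta)|)^2dz\le cr^{-k}\|f\|_1^2$. Combining the estimates proves the lemma. ∎

**Lemma 2** *Let $0\le f_n\le1$ be controlled by $\gamma_n$. Regard $f_n$ as a function of $(x,w)$, and let $\bar f_n(w)$ be its average over the unit ball of $\mathcal X$. For compact $B\subset\mathcal X\times\mathcal C^\circ$, large $n$ and small $v\in\mathcal Y$,*
$$\int_B(f_n-\bar f_n)^2\,dx\,dw\le c_B\,\pi_n(\gamma_n),$$
$$\int_B(\bar f_n(w+v)-\bar f_n(w))^2\,dx\,dw\le c_B(1+n|v|^2)\,\pi_n(\gamma_n).$$
*Along any sequence on which $n\pi_n(\gamma_n)$ is bounded, a subsequence of $f_n$ converges in $L^2_{\rm loc}$ to a function $f(w)\in H^1_{\rm loc}(\mathcal C^\circ)$. If $n\pi_n(\gamma_n)\to0$, then $f$ is constant.*

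*Proof.* On compact sets, Condition I permits steps of order 1 in $x$ and of order $n^{-1/2}$ in $w$. The two inequalities follow from (10) and the lower bound on the density in Step 1. The Kolmogorov–Riesz criterion gives a convergent subsequence. The second inequality then bounds the difference quotients of $f$, and makes them vanish if $n\pi_n(\gamma_n)\to0$. The set $\mathcal C^\circ$ is connected. ∎

*Step 3. Contiguity.*

**Lemma 3** *Let $Z(0)$ have a bounded, compactly supported $\mu$-density $p_0$, and put $p_n=K^np_0$. Then $\|p_n\|_2^2\le cn^{-\alpha}$. Moreover $\Pr[Z(n)\in B_n]\to0$ whenever $\pi_n(B_n)\to0$.*

*Proof.* Put $u_n=\|p_n\|_2^2$. Taking $f=p_n$ and $f'=p_{n+1}$ gives a control with $\|\gamma\|_1=u_n-u_{n+1}$. Optimizing $r$ in Lemma 1 gives $u_n-u_{n+1}\ge c^{-1}u_n^{1+1/\alpha}$, and so $u_n\le cn^{-\alpha}$.

Put $\rho(z)=(1+|z|)^{\kappa/2}$ and
$$M_n=\mathbf E\rho(Z(n)),\qquad v_n=\mathbf EV(Z(n)),\qquad H_n=-\int p_n\log p_n\,d\mu .$$
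Since $|\Delta\rho|\le|z'-z|/s(1+|z|)$, Condition II gives $\int(\Delta\rho)^2K(z,dz')\le c(1+V(z))$. Jensen's inequality gives $H_n\ge-\log u_n$. By (1), $\int e^{V/2-\rho/M_n}d\mu\le cM_n^{2\alpha}$. Applying Gibbs' inequality with this integrand, normalized, we obtain
$$\alpha\log n-c\le H_n\le H_n+\tfrac12v_n\le2\alpha\log M_n+c.\tag{11}$$
All these quantities are finite by induction, since $p_n$ is bounded and $M_{n+1}\le M_n+c\sqrt{1+v_n}$.

The Kullback–Leibler divergence of $p_n(z)\,m$ from $p_{n+1}(z')\,m$ is $H_{n+1}-H_n$, and it bounds their squared Hellinger distance. By symmetry of $m$, the expectations of $\Delta\rho$ under these two measures differ by $M_{n+2}-M_n$. The Cauchy–Schwarz inequality therefore gives
$$M_{n+2}-M_n\le c\sqrt{(H_{n+1}-H_n)(1+v_n+v_{n+1})}.\tag{12}$$

Fix $N$ and put $L=1+\log\max_{1\le n\le N}(M_n/\sqrt n)$. By (11), $v_n\le cL$ and $|H_n-\alpha\log n|\le cL$ for $1\le n\le N$. Summing (12) over dyadic blocks, with Cauchy–Schwarz in each block, gives $M_n\le cL\sqrt n$. Thus $e^{L-1}\le cL$, so $L$ is bounded independently of $N$ and $M_n\le c\sqrt n$.

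Finally, on $\{|z|\le tr_n\}$ we have $d\mu/d\pi_n\le c_tn^\alpha$. Markov's inequality outside this ball and Cauchy–Schwarz inside it give
$$\Pr[Z(n)\in B]\le ct^{-\kappa/2}+c_t\,\pi_n(B)^{1/2}.$$
Let $n\to\infty$ and then $t\to\infty$. ∎

*Step 4. The residual is small against functions of low energy.* Put $\mathcal E_n(f)=\iint(\Delta f)^2\pi_n(dz)K(z,dz')$.

**Lemma 4** *For every $\epsilon>0$ one can choose $\chi$ so that, for all large $n$ and all $f$ with $0\le f\le1$,*
$$n\Big|\int fe_n\,d\mu\Big|\le\epsilon\big(1+\sqrt{n\mathcal E_n(f)}\big).$$

*Proof.* Let $h^*$ be the projection in $L^2(Q)$ of $-\xi\cdot\nabla R(w)$ on the orthogonal complement of the functions $\partial\chi$. Choose $\chi$ so that the function $h$ of (7) satisfies $\|h-h^*\|_{L^2(Q)}\le\epsilon$.

Let $\mathcal G_w$ be the closure in $L^2(Q_w)$ of the functions $\psi(x')-\psi(x)$ appearing in (3). Testing with products $\phi(w)\psi(x)$ shows that $h^*\perp\mathcal G_w$ for almost every $w$. Passing to a subsequence of approximating $\partial\chi$'s shows that $h^*+\xi\cdot\nabla R(w)\in\mathcal G_w$ for almost every $w$. Hence, by (3) and (4),
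$$Q_w(\xi h^*)=-A(w)\nabla R(w)=-\frac2\kappa\,w .\tag{13}$$

After dividing $f$ by $1+\sqrt{n\mathcal E_n(f)}$, it suffices to prove that $\limsup n|\int f_ne_n\,d\mu|\le\epsilon/2$ whenever $0\le f_n\le1$ and $n\mathcal E_n(f_n)\le1$. We pass to subsequences freely. By Lemma 2, $f_n\to f(w)$, and (8) gives
$$n\int f_n(g_{n+1}-g_n)\,d\mu\to\int f\,(R-\alpha)\,g\,dw.\tag{14}$$

Put $U_n=\sqrt n\,\Delta f_n$, so that $Q_n(U_n^2)\le1$. By (5) there are sets $B_n$, with probability tending to 1 under both $Q_n$ and $Q$, on which $dQ_n/dQ\to1$ uniformly. Let $U$ be a weak limit of $U_n1_{B_n}$ in $L^2(Q)$. Then $Q(U^2)\le1$. By (5) and (7), $h_n$ is bounded in $L^4(Q_n)$ and converges to $h$ in $L^2(Q)$. With (6), this gives
$$n\int f_n(g_n-Kg_n)\,d\mu=\frac n2\iint\Delta f_n\,\Delta g_n\,dm=\tfrac12Q_n(U_nh_n)+o(1)\to\tfrac12Q(Uh).\tag{15}$$

We now identify $U$. By Lemma 2, $\psi_n=\sqrt n(f_n-\bar f_n)$ has a weak limit $\psi$ in $L^2_{\rm loc}(\mathcal X\times\mathcal C^\circ)$. We have
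$$U_n=\psi_n(x',w')-\psi_n(x,w)+\sqrt n\big(\bar f_n(w')-\bar f_n(w)\big).$$
Take points $w_j$ dense in $\mathcal C^\circ$, and put $\Lambda=\sum_{j\ge1}2^{-j}Q_{w_j}$ and $\Gamma=dw\otimes\Lambda$. Continuity of $Q_w$ gives $Q\ll\Gamma$. Both $\mathcal X$-marginals of $\Lambda$ are $\pi_X$, and $\Gamma$ is invariant under small translations of $w$ on compact subsets of $\mathcal C^\circ$. So Lemma 2 shows that each of the three terms is bounded in $L^2_{\rm loc}(\Gamma)$.

Integrate against a smooth compactly supported function, and transfer the shift $\xi/\sqrt n$ to that function. This shows that $U_n$ converges weakly in $L^2_{\rm loc}(\Gamma)$ to $\partial\psi+\xi\cdot\nabla f(w)$. Test next against bounded functions supported in a compact set intersected with $\{dQ/d\Gamma\le t\}$. For these the contribution of $B_n^c$ vanishes by Cauchy–Schwarz. Hence
$$U=\partial\psi+\xi\cdot\nabla f(w)\qquad Q\text{-a.e.}$$

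For almost every $w$, therefore, $\partial\psi\in L^2(Q_w)$. Truncating $\psi$ and then smoothing it in $L^2(\pi_X)$ shows that $\partial\psi\in\mathcal G_w$. By (13), $Q_w(Uh^*)=-(2/\kappa)\,w\cdot\nabla f$. In particular $g\,w\cdot\nabla f$ is integrable. Integrate by parts along rays of the cone, using $\operatorname{div}(wg)=\kappa(\alpha-R)g$. The boundary terms vanish because $f$ is bounded, and we get
$$Q(Uh^*)=-2\int f\,(R-\alpha)\,g\,dw .$$
Adding (14) and (15) now gives $n\int f_ne_n\,d\mu\to\frac12Q(U(h-h^*))$. This is at most $\epsilon/2$ in absolute value. ∎

*Step 5. Convergence.* Let $p_n$ be as in Lemma 3. We prove the following uniform statement.

$(\ast)$ *For every $\eta>0$ there are $j_0$ and $L$ with this property. If $j\ge j_0$, $q_j\le2p_j$ is a probability density, and $q_n=K^{n-j}q_j$, then $\|q_n\mu-\pi_n\|\le\eta$ for all $n\ge Lj$.*

Note that $q_n\le2p_n$ for $n\ge j$. Below, the meaning of "large $n$" does not depend on $j$ or $q_j$. Put $\theta_n=q_n/(q_n+g_n)$ and
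$$b_n=\frac14\int\frac{(q_n-g_n)^2}{q_n+g_n}\,d\mu=\frac12-\int\big\{(1-\theta_n)^2q_n+\theta_n^2g_n\big\}\,d\mu .$$
With $t_n=\frac12\|q_n-g_n\|_1$, we have $t_n^2/2\le b_n\le t_n/2$.

The function $t\mapsto(1-t)^2q_n+t^2g_n$ exceeds its minimum by $(q_n+g_n)(t-\theta_n)^2$. Since $q_{n+1}=Kq_n$ and $g_{n+1}=Kg_n+e_n$, this gives the identity
$$b_n-b_{n+1}=D_n+\int\theta_{n+1}^2e_n\,d\mu,\qquad D_n=\iint(q_n+g_n)(z)\big(\theta_{n+1}(z')-\theta_n(z)\big)^2dm .$$
Adding two successive identities, and writing $f_n=(\theta_n^2+\theta_{n+1}^2)/2$, we find
$$b_{n-1}-b_{n+1}\ge D_n+2\int f_ne_n\,d\mu-\|e_n-e_{n-1}\|_1 .$$
Also
$$|\Delta f_n|\le|\theta_{n+1}(z')-\theta_n(z)|+|\theta_{n+1}(z)-\theta_n(z')| .$$
By symmetry of $m$, the bound $g_n(z)\le e\,g_n(z')$ on $E_n$, and (6), it follows that $\mathcal E_n(f_n)\le16D_n+1/n$ for large $n$. Let $\epsilon\le1/32$ and take $\chi$ from Lemma 4. That lemma and (9) give, for large $n$,
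$$n(b_{n-1}-b_{n+1})\ge nD_n-8\epsilon\sqrt{nD_n}-5\epsilon\ge\tfrac12nD_n-6\epsilon.\tag{16}$$

We claim that for each $\eta>0$ there is $c_\eta>0$, *not depending on $\chi$*, such that for every $\chi$ and all large $n$,
$$b_n\ge\eta\quad\text{implies}\quad nD_n\ge c_\eta.\tag{17}$$
Otherwise there is a sequence of $\chi$'s, $q_n$'s and times $n$ along which $b_n\ge\eta$ and $nD_n\to0$. The times may be taken so large that the ratio of $g_n$ to $d\pi_n/d\mu$ still tends uniformly to 1.

Then $\theta_n$ has a control with $n\pi_n(\gamma_n)\to0$. By Lemma 2, along a subsequence $q_n/g_n$ tends in $\pi_n$-probability to a constant $\lambda\in[0,\infty]$. As $q_n$ has mass 1, $\lambda\le1$. By Lemma 3, the $q_n$-mass of $\{q_n>\lambda'g_n\}$ tends to 0 for each $\lambda'>\lambda$, so $\lambda\ge1$. Thus $t_n\to0$, a contradiction.

Given $\eta$, take $\epsilon=\min(1/32,c_\eta/24)$ and let $n>j$ be large. If $b_n\ge\eta$, then (16) and (17) give $b_{n+1}\le b_{n-1}-c_\eta/(4n)$. If $b_n<\eta$, then $t_{n+1}\le t_n+\|e_n\|_1$ gives $b_{n+1}\le\sqrt\eta$. In both cases
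$$b_{n+1}\le\max\{\sqrt\eta,\ b_{n-1}-c_\eta/(4n)\}.$$
Since $b_n\le1/2$ and the harmonic series diverges, $b_n\le\sqrt\eta$ for $n\ge Lj$, with $L$ depending only on $\eta$. As $\eta$ is arbitrary, $(\ast)$ follows. Taking $q_j=p_j$ proves convergence from $p_0$.

Now start at any point $z$. By Condition I(a), $K(z,\cdot)$ is within $1-\delta$ of the average of $K(z',\cdot)$ over a ball about $z$. That average is absolutely continuous, because $\mu K=\mu$. So the singular part of $K^j(z,\cdot)$ has mass at most $(1-\delta)^j$. For large $j$, therefore, $K^j(z,\cdot)$ is arbitrarily close to some $p_0\mu$ as in Lemma 3. Since $\|\pi_{n+j}-\pi_n\|\to0$ by (8), convergence holds from $z$.

Finally let $\kappa=2$ with $K_y$ free of $y$. By Condition III, the overlap in Condition I(a) passes to the limiting kernel $(x,y)\mapsto(x',y+\xi)$. For a unit vector $\ell$, apply (10) for that kernel to $f=f'=\ell\cdot y+\psi(x)$ at the points $(x,0)$ and $(x,\delta\ell)$. Integration over $x$ gives $\ell\cdot A\ell\ge\delta^3/8$. So $A$ is positive definite, and the stated $R$ satisfies (4). ∎

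**Proof of Corollary 1.** Parts *(a)* and *(b)* follow from Theorem 1 and Step 1. For *(c)*, let $0\le f\le1$ and start from $p_0$. Apply $(\ast)$ to $p_j$ and to $q_j=(1+f)p_j/(1+\mathbf Ef(Z(j)))$. This gives
$$|\operatorname{Cov}(f(Z(j)),f(Z(n)))|\le4\eta\qquad(j\ge j_0,\ n\ge Lj).$$
The remaining pairs $j\le n\le N$ have total weight $\sum1/(jn)=O(\log N)$. So the variance of the weighted average tends to 0, and its mean tends to 0 by Theorem 1. A fixed time shift changes the average by $o(1)$. An arbitrary starting point is therefore handled by the approximation used in Step 5. ∎

## 3. Discussion

To find the implicit prior of a sampler, one computes the limit of a single step far inside the cone and solves (4). Examples 3–5 do this and prove Theorem 2.

Two observations will be used. First, in the definition of $\pi_n$ we may replace $R(y)$ by any continuous function of $z$ that is homogeneous of degree $\kappa$, positive away from 0, and equal to $R$ on $\mathcal C$. By the dominated convergence argument of Step 1, this changes $\pi_n$ by $o(1)$ in total variation.

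Second, in Example 1 we have $\mathcal C=\{v:Wv\ge0\}$. Let $I_0$ be the set of $i$ with $a_i\perp\mathcal Y$, and let $I_1$ be its complement. For $i\in I_1$, $a_i\cdot y$ is at least a positive constant times the radius of any ball about $y$ in $\mathcal C$. When $W$ has full rank, the vectors $a_i$, $i\in I_0$, span $\mathcal X$; otherwise $\mathcal C$ would contain a vector outside $\mathcal Y$. We write $u_i=a_i\cdot z$.

**Example 3 (Random walk Metropolis)** Take $\kappa=2$. Let $\zeta$ be the proposed increment and let $L$ be the Lipschitz constant of $\nabla V$. Since $V(z+\zeta)+V(z-\zeta)-2V(z)\le L|\zeta|^2$, symmetry shows that the acceptance probability is everywhere at least $\tau_0=\frac12\mathbf Ee^{-L|\zeta|^2/2}$.

If $V(z_1)\ge V(z_2)$, any proposed point is at least as acceptable from $z_1$ as from $z_2$. The two transition measures then share mass at least $\tau_0$ minus the distance between the two proposal distributions. Translation is continuous in $L^1$, so Condition I holds. (Compare Andrieu et al. [2024].)

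Condition II is immediate. By (2), Condition III holds, and the limit is the Metropolis kernel for $e^{-V_\infty(x)}dx\,dy$, which is free of $y$. Theorem 1 gives the prior $\mathrm N(0,nA)$.

For normal increments, change coordinates so that $\Sigma=I$. In the limit, the $\mathcal Y$-component of $\zeta$ is independent of $x$, $x'$ and the decision to accept. So $\psi=0$ is optimal in (3) and $A=\tau I$, where $\tau$ is the acceptance probability under $\pi_X$. By Corollary 1(a) and (2), $\tau$ is also the limiting acceptance probability of the chain. The first observation above completes the proof of Theorem 2(a).

**Example 4 (The Albert–Chib sampler)** Take $\kappa=2$ and choose coordinates in which $W^\top W=I$. The sampler draws independent $t_i\sim\mathrm N(u_i,1)$ conditioned to be positive, and then $z'\sim\mathrm N(W^\top t,I)$. As a marginal chain of a two-block Gibbs sampler, it is $\mu$-reversible. With $\epsilon_i=t_i-u_i$ and an independent $\zeta\sim\mathrm N(0,I)$,
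$$z'-z=\sum_ia_i\epsilon_i+\zeta .$$
The truncated normals form an exponential family with natural parameter $u_i$ and variance at most 1. Pinsker's inequality gives $\|K(z_1,\cdot)-K(z_2,\cdot)\|\le|z_1-z_2|/2$, and hence Condition I. Condition II follows from $\mathbf E\epsilon_i^4\le c(1+u_i^-)^4$ and $V\ge\frac12\sum_i(u_i^-)^2$.

In the limit of Condition III, the $\epsilon_i$ with $i\in I_1$ become standard normal in total variation, while the others do not change. The normal part of $z'-z$ then has covariance $2I-\sum_{I_0}a_ia_i^\top$. This is block diagonal, with $\mathcal Y$-block $2I$. So $\xi\sim\mathrm N(0,2I)$ independently of $(x,x')$, giving $A=2I$ and $R=|y|^2/4$. In the original coordinates this is the $g$-prior of Zellner [1986] with $g=2n$, which proves Theorem 2(b).

**Example 5 (The Pólya–Gamma sampler)** Take $\kappa=1$. The sampler draws independent $\omega_i$ with densities $\cosh(u_i/2)e^{-u_i^2\omega/2}p(\omega)$, where $p$ has Laplace transform $1/\cosh\sqrt{t/2}$. It then draws $z'$ from the normal density proportional to
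$$\exp\Big\{-\tfrac12\sum_i\big(\sqrt{\omega_i}\,a_i\cdot(z'-z)-\eta_i\big)^2\Big\},\qquad\eta_i=\frac{1/2-u_i\omega_i}{\sqrt{\omega_i}}.\tag{18}$$
It too is $\mu$-reversible.

The Hellinger affinity between the distributions of $\omega$ at $u$ and $u'$ is
$$\frac{\sqrt{\cosh(u/2)\cosh(u'/2)}}{\cosh\big(\frac12\sqrt{(u^2+u'^2)/2}\big)}\ \ge\ \exp\Big\{-\frac{(u-u')^2}{8(|u|+|u'|)}\Big\}.$$
The inequality holds because $\log\cosh$ is convex and 1-Lipschitz. The exponent is at most $|u-u'|/8$ in size, which gives Condition I(a). In Condition I(b), only the $u_i$ with $i\in I_1$ change. For large $r$ they are at least of order $r$ and change by $O(\delta\sqrt r)$, so that condition holds as well.

The function $p$ is the density of the exit time of Brownian motion from $(-\frac12,\frac12)$. It is therefore at most twice the first passage density to $\frac12$, namely $(8\pi\omega^3)^{-1/2}e^{-1/(8\omega)}$. Put $\zeta=(\frac12-|u|\omega)/\sqrt\omega$. A change of variables bounds the density of $\zeta$ by
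$$(1+e^{-|u|})\,\frac{2}{1+2|u|\omega}\,\varphi(\zeta)\le4\varphi(\zeta),$$
where $\varphi$ is the standard normal density. Consequently, as $u\to\infty$, $2u\omega\to1$ in probability and $\eta=\zeta$ tends in distribution to $\mathrm N(0,1)$. For all $u$,
$$\frac1{4\omega}\le\zeta^2+2|u|,\qquad\eta^2=\zeta^2+2u^- .$$
By (18) and full rank, $|z'-z|\le c\max_i\omega_i^{-1/2}(|\eta|+|\zeta'|)$, with $\zeta'$ a standard normal vector. Since $V\ge\sum_iu_i^-$, Condition II follows.

For Condition III, write $z'-z=(x'-x,\sqrt{r_j}\,\xi)$ in (18). The terms with $i\in I_0$ involve neither $\xi$ nor $j$, and they define a nondegenerate normal distribution for $x'$. For $i\in I_1$ we have $r_j\omega_i\to1/(2a_i\cdot y)$, so the $i$-th square becomes $(a_i\cdot\xi/\sqrt{2a_i\cdot y}-\eta_i)^2$, with $\eta_i$ standard normal. Let $\bar a_i$ be the projection of $a_i$ on $\mathcal Y$ and put
$$P_y=\sum_{i\in I_1}\frac{\bar a_i\bar a_i^\top}{2\,a_i\cdot y},$$
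which is positive definite on $\mathcal Y$. Nondegenerate normal distributions are continuous in their parameters in total variation, so their mixtures converge in total variation. Thus Condition III holds, with $\xi\sim\mathrm N(0,2P_y^{-1})$ independent of $(x,x')$, and $A(y)=2P_y^{-1}$.

The norm $R(y)=\frac12\sum_i|a_i\cdot y|$ has $\nabla R=\frac12\sum_{I_1}\bar a_i=P_yy$ on $\mathcal C^\circ$. This is (4), and gives the first assertion of Theorem 2(c).

Moving the responses by $1/(2n)$ replaces $F(u_i)$ by $F(u_i)e^{-u_i/(2n)}$. For $n\ge2$ the resulting density is at most $\exp\{-V/2-\sum_i|u_i|/(2n)\}$. The argument of Step 1 then shows that it has the same rescaled limit as $\pi_n$. This completes the proof of Theorem 2.

**Example 6 (Example 2 continued)** Here $\mathcal C$ is the positive quadrant and $W^\top W=\operatorname{diag}(N_1,N_2)$. By Corollary 1(a), the rescaled coordinates are asymptotically independent. They are identically distributed under spherical Metropolis, exponential with rates $N_j/2$ under the Pólya–Gamma sampler, and half-normal with scales $\sqrt{2/N_j}$ under the Albert–Chib sampler for the probit link. The respective limits of $\Pr[z_1>z_2]$ are
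$$\frac12,\qquad\frac{N_2}{N_1+N_2},\qquad\frac2\pi\arctan\sqrt{N_2/N_1}.$$
Both data augmentation samplers thus rank the treatment with more successes below the other.

Corollary 1(a) separates what belongs to the posterior from what belongs to the sampler. The limit $\pi_X$ is common to every sampler covered by Theorem 1. The direction of $Y(n)$ also converges, but to the density proportional to $R^{-k/\kappa}$ on the unit sphere in $\mathcal C$, which depends on the sampler. In Example 1 that direction governs predictions at covariate vectors outside $\mathcal X$.

Convergence in distribution does not imply convergence of ordinary averages. For $V=0$ on the line, Metropolis is a random walk, and its fraction of positive values obeys the arcsine law. The same mechanism produces the oscillating frequencies in Lavine's Example 8. Corollary 1(c) shows that, in our setting, one run still suffices if step $n$ is given weight $1/n$. Such weights go back at least to Erdős and Hunt [1953].

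Finally, Lemma 3 gives $\Pr[Z(n)\in B]=O(n^{-k/\kappa})$ for compact $B$, by writing $K^n$ as a product of two halves. So the chain is transient when $k>\kappa$, and renewal arguments based on compact sets are unavailable there. Our results keep the data and dimension fixed and give no rate of convergence. They do not cover nonreversible samplers, posteriors that are not conical, or effective covariances for which (4) has no solution of the required form.

## References

A. Albert and J. A. Anderson. On the existence of maximum likelihood estimates in logistic regression models. *Biometrika*, 71:1–10, 1984.

J. H. Albert and S. Chib. Bayesian analysis of binary and polychotomous response data. *Journal of the American Statistical Association*, 88:669–679, 1993.

G. Allaire. Homogenization and two-scale convergence. *SIAM Journal on Mathematical Analysis*, 23:1482–1518, 1992.

C. Andrieu, A. Lee, S. Power and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 34, 2024.

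F. Ascolani and G. Zanella. Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343, 2025.

K. B. Athreya and V. Roy. Monte Carlo methods for improper target distributions. *Electronic Journal of Statistics*, 8:2664–2692, 2014.

T. Coulhon and L. Saloff-Coste. Isopérimétrie pour les groupes et les variétés. *Revista Matemática Iberoamericana*, 9:293–314, 1993.

P. Erdős and G. A. Hunt. Changes of sign of sums of random variables. *Pacific Journal of Mathematics*, 3:673–687, 1953.

A. E. Gelfand and S. K. Sahu. Identifiability, improper priors, and Gibbs sampling for generalized linear models. *Journal of the American Statistical Association*, 94:247–253, 1999.

C. J. Geyer. Likelihood inference in exponential families and directions of recession. *Electronic Journal of Statistics*, 3:259–289, 2009.

J. P. Hobert. Stability relationships among the Gibbs sampler and its subchains. *Journal of Computational and Graphical Statistics*, 10:185–205, 2001.

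J. P. Hobert and G. Casella. The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association*, 91:1461–1473, 1996.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

Z. Ji, M. Dudík, R. E. Schapire and M. Telgarsky. Gradient descent follows the regularization path for general losses. *Conference on Learning Theory*, 2020.

C. Kipnis and S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics*, 104:1–19, 1986.

M. Lavine. A marginal ergodic theorem. In *Bayesian Statistics 7*. Oxford University Press, 2003.

H. Lee and K. Zhang. Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999, 2024.

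P. Li. Large time behavior of the heat equation on complete manifolds with non-negative Ricci curvature. *Annals of Mathematics*, 124:1–21, 1986.

J. S. Liu and Y. N. Wu. Parameter expansion for data augmentation. *Journal of the American Statistical Association*, 94:1264–1274, 1999.

X.-L. Meng and D. A. van Dyk. Seeking efficient data augmentation schemes via conditional and marginal augmentation. *Biometrika*, 86:301–320, 1999.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *American Journal of Mathematics*, 80:931–954, 1958.

N. G. Polson, J. G. Scott and J. Windle. Bayesian inference for logistic models using Pólya–Gamma latent variables. *Journal of the American Statistical Association*, 108:1339–1349, 2013.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19(70):1–57, 2018.

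G. Xu. Large time behavior of the heat kernel. *Journal of Differential Geometry*, 98:467–528, 2014.

H.-T. Yau. Relative entropy and hydrodynamics of Ginzburg–Landau models. *Letters in Mathematical Physics*, 22:63–80, 1991.

A. Zellner. On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243. North-Holland, 1986.
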